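# A GEOMETRIC DICHOTOMY FOR ROBUST PRECONDITIONERS OF ELLIPTIC OPTIMALITY SYSTEMS WITH LOCAL CONTROL AND BOUNDARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study finite element optimality systems for two Tikhonov regularized inverse problems: the recovery of a source, and the recovery of the transmembrane potential in electrocardiography. The unknown lives in a smooth set $H$ compactly contained in a smooth body $\Omega\subset\mathbb R^d$, $d=2,3$, and data are given on all of $\partial\Omega$. The region $\Omega\setminus\overline H$ is connected and has unit conductivity. We look for preconditioners whose condition numbers are bounded, on fine meshes, independently of the regularization parameter $\alpha$, and stay bounded when a reaction term as small as a power of $\alpha$ is added to the state equation. We prove that they exist if and only if $d=2$, or $d=3$ and both $\Omega$ and $H$ are balls.

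In these cases it suffices to scale standard elliptic preconditioners by position dependent powers of $\alpha$ and to add a coarse grid of size polynomial in $|\ln\alpha|$. The mesh size only has to lie below a fixed negative power of $|\ln\alpha|$. For every other geometry there is a $\gamma>0$ such that, for small $\alpha$ and sufficiently fine meshes, every preconditioner has condition number at least of order $\alpha^{-\gamma}$ for some reaction coefficient between $0$ and $\alpha^\gamma$.

*Key words and phrases.* Optimality systems, robust preconditioning, Tikhonov regularization, harmonic measure, limiting Carleman weights, electrocardiography.

## 1. INTRODUCTION

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded domain, let $H$ be an open set with $\overline H\subset\Omega$, and let $H_1$ be a Hilbert space. We consider

$$
\min_{v\in H_1,\ u\in H^1(\Omega)}\Big\{\frac12\|u-u_{\rm obs}\|^2_{L^2(\partial\Omega)}+\frac12\alpha\|v\|^2_{H_1}\Big\}\tag{1}
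$$

subject to

$$
a(u,\phi):=\int_\Omega(\mathbf M\nabla u)\cdot\nabla\phi+c\,u\phi\,dx=-\langle Bv,\phi\rangle\quad\text{for all }\phi\in H^1(\Omega),\tag{2}
$$

where $Bv$ is supported in $\overline H$. The gap between the unknown and the data makes the unregularized problem severely ill-posed. A finite element (FE) discretization of the optimality conditions, with mesh size $h$, gives a symmetric indefinite matrix $\mathcal A^c_{\alpha,h}$.

Nielsen and Mardal [21] preconditioned such systems with standard elliptic blocks, scaled by $\alpha$ for the state and by $1/\alpha$ for the multiplier. They obtained condition numbers of order $O(1/\alpha)$. Under a spectral decay hypothesis they also showed that only a few eigenvalues are small, so that the minimal residual method needs $O((\ln\alpha)^2)$ iterations; see also [22]. Their work raises the question of whether standard blocks can remove the dependence on $\alpha$ altogether.

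The answer is positive when the control acts in the whole domain, for full observations [24] and for limited observations [4, 17]; see also [2]. For local control and boundary observations, Elvetun and Nielsen [8] obtained $\alpha$ independent iteration bounds in spaces constructed from the state equation itself. Low rank approximations of the reduced Hessian [9] are likewise tailored to one state equation. The recent bounds in [10] allow general control and observation domains, but deteriorate like a power of $\alpha$.

Some restriction is needed to make the question meaningful, because $|\mathcal A|^{-1}$ is a perfect preconditioner for any single invertible symmetric matrix $\mathcal A$. We ask only that the preconditioner survive a very small change in the equation. Riesz maps of weighted Sobolev norms [18], such as those in [17, 24], have this property. Let $\kappa$ denote the ratio between the largest and the smallest modulus of the eigenvalues, and put

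$$
\kappa_*(\alpha,h,\delta)=\inf_{\mathcal B}\ \sup_{0\le c\le\delta}\ \kappa(\mathcal B\mathcal A^c_{\alpha,h}).\tag{3}
$$

The infimum is over all symmetric positive definite matrices, whatever their structure or cost.

We call the geometry *admissible* if $d=2$, or if $d=3$ and $\Omega$ and $H$ are balls, not necessarily concentric. Our main result, Theorem 5.1, concerns the two control operators of Section 3, smooth boundaries, and a connected gap $\Omega\setminus\overline H$ with unit conductivity. It states the following.

- In admissible geometries, $\kappa_*(\alpha,h,\alpha^\gamma)$ is bounded for every $\gamma>0$, provided that $\alpha$ is small and $h$ is below a fixed negative power of $|\ln\alpha|$.
- In all other geometries there is a $\gamma>0$ such that $\liminf_{h\to0}\kappa_*(\alpha,h,\alpha^\gamma)\ge\alpha^{-\gamma}$ for all small $\alpha$.

The first part is constructive and also holds for smooth scalar conductivities in the gap. Essentially, the factors $\alpha^{\pm1}$ of [21] are replaced by $\alpha^{\pm\omega(x)}$, where in the plane $\omega$ is the harmonic measure of $\partial H$. This is suggested by the classical two-constants theorem, see [1]: a holomorphic function of size $1$ on $\partial\Omega$ and size $\alpha^{-1/2}$ on $\partial H$ is bounded by $\alpha^{-\omega/2}$. For the planar heart–torso problem of [21], with smooth boundaries and piecewise smooth conductivities, the scaling alone gives a condition number of order $O(|\ln\alpha|)$. A small coarse grid removes the logarithm.

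For the second part we show that any preconditioner which nearly attains (3) generates a pair of reciprocal weights. If (3) grows more slowly than every power of $1/\alpha$, these weights produce a limiting Carleman weight in the sense of [7, 14]. In three dimensions its level surfaces must be spheres. We know of no earlier lower bound of this kind. It concerns condition numbers, not iteration counts, and Appendix B gives a polylogarithmic iteration bound in all the geometries considered. The paper is theoretical, and exact arithmetic is assumed.

Section 2 gives the assumptions and the preconditioners, and Section 3 the two examples. The upper bounds are proved in Section 4 and the lower bound in Section 5.

## 2. ASSUMPTIONS, OPTIMALITY SYSTEM AND PRECONDITIONERS

**2.1. Assumptions.** We write $G=\Omega\setminus\overline H$, $\Gamma_0=\partial\Omega$ and $\Gamma_1=\partial H$, and assume the following throughout.

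**A1:** $H$ is nonempty, $\Gamma_0$ and $\Gamma_1$ are smooth, and $G$ is connected.

**A2:** $\mathbf M$ is symmetric, uniformly positive definite, and smooth on each of $\overline H$ and $\overline G$. It may jump across $\Gamma_1$. In $G$ it is scalar, $\mathbf M=\sigma I$. The coefficient $c$ is measurable, with $0\le c\le1$.

**A3:** $H_1$ and $B$ are as in Example 1 or Example 2 of Section 3.

**A4:** The meshes are uniform refinements of a fixed mesh of curved simplices that fits $\Gamma_0$ and $\Gamma_1$ exactly. The space $V_h$ consists of the continuous functions that are piecewise linear in the smooth coordinates of the initial elements. Integrals are computed exactly.

The $L^2$ inner product and norm on a set $S$ are denoted by $(\cdot,\cdot)_S$ and $\|\cdot\|_S$, and $I_h$ is nodal interpolation. The constants hidden in $\lesssim$ and $\approx$ do not depend on $\alpha$, $h$ or $c$. Friedrichs' inequality gives

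$$
\|\phi\|^2_{H^1(\Omega)}\lesssim a(\phi,\phi)+\min\Big\{\|\phi\|^2_{\Gamma_0},\Big(\int_H\phi\Big)^2\Big\}.\tag{4}
$$

**2.2. Optimality system.** Let $p$ be the Lagrange multiplier and $z=(v,u,p)$. The bilinear form of the optimality system is

$$
\alpha(v,v')_{H_1}+(u,u')_{\Gamma_0}+\langle Bv,p'\rangle+\langle Bv',p\rangle+a(u,p')+a(u',p).\tag{5}
$$

Its matrix on $H_{1,h}\times V_h\times V_h$ is $\mathcal A^c_{\alpha,h}$, with $H_{1,h}$ as in Section 3.

In both examples $H_{1,h}$ contains a fixed element $v_0$ with $\langle Bv_0,\phi\rangle=\int_H\phi$. Thus (4) yields the inf-sup condition for the constraint. It also yields coercivity on the kernel, with a constant of order $\alpha$. By Brezzi's theorem, in the unweighted norms and for $0<\alpha\le1$,

$$
\|\mathcal A^c_{\alpha,h}\|\lesssim1,\qquad\|(\mathcal A^c_{\alpha,h})^{-1}\|\lesssim1/\alpha.\tag{6}
$$

The same holds for the continuous problem.

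**2.3. Preconditioning.** We call $G$ a *conformal shell* if there is a smooth conformal diffeomorphism from a cylinder $[0,\ell]\times S^{d-1}$ onto $\overline G$ that maps the ends $s=0$ and $s=\ell$ onto $\Gamma_0$ and $\Gamma_1$. In the plane this holds whenever $\Gamma_0$ and $\Gamma_1$ are single curves. In space it holds for two balls, since a Möbius map makes them concentric.

In a conformal shell we put $\omega=s/\ell$. Otherwise $\omega$ is the harmonic function in $G$ with values $0$ on $\Gamma_0$ and $1$ on $\Gamma_1$. For $d=2$ the two recipes agree. We set $\omega=1$ in $H$. By the explicit formula or by Hopf's lemma,

$$
\omega\gtrsim\operatorname{dist}(\cdot,\Gamma_0),\qquad1-\omega\gtrsim\operatorname{dist}(\cdot,\Gamma_1)\qquad\text{in }G.\tag{7}
$$

For small $\alpha$, define $\tau\approx|\ln\alpha|$ and a weight $m$ by

$$
\tau e^{2\tau}=1/\alpha,\qquad m=\tau^{-1}e^{-2\tau\omega}=\alpha^{\omega}\tau^{\omega-1}.\tag{8}
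$$

Then $m=\alpha$ in $H$ and $m=1/\tau$ on $\Gamma_0$. Let

$$
\|w\|_\tau^2=\|\nabla w\|^2_\Omega+\tau^2\|w\|_G^2.\tag{9}
$$

Let $Q_1$ be the Gram matrix of $H_{1,h}$, let $Q_2$ be the matrix of (9) on $V_h$, and let $D$ be the diagonal matrix of the nodal values of $m^{1/2}$. Our first preconditioner is given by

$$
\mathcal B_\alpha^{-1}=\begin{bmatrix}\alpha Q_1&0&0\\0&DQ_2D&0\\0&0&D^{-1}Q_2D^{-1}\end{bmatrix}.\tag{10}
$$

It involves neither $\mathbf M$ nor $c$.

For the second, let $\mathcal P_h$ be the matrix of the quadratic form

$$
\alpha\|v\|_{H_1}^2+\|m^{1/2}u\|_\tau^2+\|m^{-1/2}p\|_\tau^2.\tag{11}
$$

Choose a coarse mesh size $h_0\ge h$ and a reference coefficient $c'$ with $0\le c'\le1$. Solve $\mathcal A^{c'}_{\alpha,h_0}x_j=\lambda_j\mathcal P_{h_0}x_j$ with $\mathcal P_{h_0}$-orthonormal eigenvectors. Prolong these to the fine mesh and put

$$
\mathcal B^{\rm II}_\alpha=\mathcal B_\alpha+\sum_j|\lambda_j|^{-1}x_jx_j^T.\tag{12}
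$$

The idea of inverting the absolute value on a coarse grid is due to Vecharynski and Knyazev [27].

**A remark.** The blocks of $\mathcal B_\alpha$ may be replaced by spectrally equivalent ones. For $\tau h\le1$, the matrix $Q_2^{-1}$ is equivalent to the sum of a solver for $-\Delta+\tau^2$ in $\Omega$ and a Dirichlet Poisson solver in $H$. Indeed, let $\chi$ equal $1$ on $G$ and decay to $0$ within distance $1/\tau$. Then $w=I_h(\chi w)+(w-I_h(\chi w))$ is a stable splitting, by (14) below. Standard multilevel methods [5] therefore realize (10) at linear cost, uniformly in $\alpha$.

## 3. TWO EXAMPLES

Define $B^*:H^1(H)\to H_1$ by $(B^*\phi,v)_{H_1}=\langle Bv,\phi\rangle$. We shall use three properties.

**B1:** $\|\phi\|_H\lesssim\|B^*\phi\|_{H_1}\lesssim\|\phi\|_{H^1(H)}$.

**B2:** If $\phi\in H^2(H)$ and $v=B^*\phi$, then $\operatorname{dist}(v,H_{1,h})\lesssim h\|\phi\|_{H^2(H)}$. Moreover, $\langle Bv,\cdot\rangle=(F,\cdot)_H+(g,\cdot)_{\Gamma_1}$ with $\|F\|_H+\|g\|_{H^{1/2}(\Gamma_1)}\lesssim\|\phi\|_{H^2(H)}$.

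**B3:** If $f$ is smooth on $\overline H$ and $\int_Hf=0$, then $\langle Bv,\cdot\rangle=(f,\cdot)_H$ for some smooth $v$ with $\|v\|_{H_1}\lesssim\|f\|_H$.

**3.1. Example 1.** In the inverse source problem,

$$
H_1=L^2(H),\qquad H_{1,h}=V_h|_H,\qquad\langle Bv,\phi\rangle=(v,\phi)_H.
$$

Here $B^*\phi=\phi$, and B1–B3 are immediate.

**3.2. Example 2.** Let $H$ be connected, and let $\mathbf M_i$ be a smooth, symmetric, positive definite tensor on $\overline H$. Put $H_1=H^1(H)\times\mathbb R$, $H_{1,h}=V_h|_H\times\mathbb R$ and

$$
\langle B(v,\xi),\phi\rangle=\int_H(\mathbf M_i\nabla v)\cdot\nabla\phi\,dx+\xi\int_H\phi\,dx.
$$

For $c=0$, the choice $\phi=1$ in (2) forces $\xi=0$, and we recover the inverse transmembrane potential problem of [21, Section 3.2]. The scalar $\xi$ only fixes the additive constant in the multiplier.

We have $B^*\phi=(v,\int_H\phi)$, where $(v,\psi)_{H^1(H)}=\int_H(\mathbf M_i\nabla\phi)\cdot\nabla\psi$ for all $\psi$. Taking for $\psi$ the function $\phi$ minus its mean gives a stronger form of B1:

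$$
\|B^*\phi\|_{H_1}\approx\|\phi\|_{H^1(H)}.
$$

B2 follows from $H^2$ regularity for this Neumann problem and Green's formula. For B3, take $\xi=0$ and solve a Neumann problem with source $f$.

## 4. THEORETICAL CONSIDERATIONS: UPPER BOUNDS

**4.1. The scaled system.** Put $a_t(w,q)=a(e^{t\omega}w,e^{-t\omega}q)$, so that $a_t(w,q)=a_{-t}(q,w)$. Substituting $(\alpha^{-1/2}v,m^{-1/2}u,m^{1/2}p)$ for $(v,u,p)$ turns (5) into

$$
\mathcal K(z,z')=(v,v')_{H_1}+\tau(u,u')_{\Gamma_0}+\langle Bv,p'\rangle+\langle Bv',p\rangle+a_\tau(u,p')+a_\tau(u',p).\tag{13}
$$

The form (11) becomes $\|z\|^2=\|v\|_{H_1}^2+\|u\|_\tau^2+\|p\|_\tau^2$. Let $Z$ be $H_1\times H^1(\Omega)\times H^1(\Omega)$ with this norm. We identify symmetric forms with self-adjoint operators on $Z$. The FE space becomes

$$
Z_h=H_{1,h}\times e^{-\tau\omega}V_h\times e^{\tau\omega}V_h.
$$

The Poincaré and multiplicative trace inequalities give

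$$
\|w\|_{H^1(\Omega)}+\tau^{1/2}\|w\|_{\partial G}\lesssim\|w\|_\tau,\tag{14}
$$

and hence $\|\mathcal K\|\lesssim1$. Since $a_t(w,w)=a(w,w)-t^2\int_G\sigma|\nabla\omega|^2w^2$, there is a constant $C_0$ with

$$
a_{\pm\tau}(w,w)+C_0\tau^2\|w\|_G^2\gtrsim\|w\|_\tau^2.\tag{15}
$$

We write $|w|_2$ for the piecewise $H^2$ norm. It is taken over $G$ and $H$, or elementwise for FE functions.

**Lemma 4.1.** *Let $t=\pm\tau$, and suppose that $a_t(w,\phi)=(F,\phi)_\Omega+(g,\phi)_{\partial G}$ for all $\phi\in H^1(\Omega)$. Then*

$$
|w|_2\lesssim\|F\|_\Omega+\|g\|_{H^{1/2}(\partial G)}+\tau\|w\|_\tau.
$$

*Proof.* We have

$$
a_t(w,\phi)-a(w,\phi)=\int_G\sigma\big(tw\nabla\omega\cdot\nabla\phi-t\phi\nabla\omega\cdot\nabla w-t^2|\nabla\omega|^2w\phi\big).
$$

Integrate the first term by parts. The right-hand side is then represented by data in $L^2(G)$ and $H^{1/2}(\partial G)$ of size $O(\tau\|w\|_\tau)$. The claim follows from piecewise $H^2$ regularity for transmission problems with smooth interfaces [20, Chapter 4]. □

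**4.2. Stability.** The geometry enters through the next lemma, which is proved in Appendix A. We denote by $a_t^G$ and $a^H$ the contributions of $G$ and $H$ to $a_t$.

**Lemma 4.2.** *Let the geometry be admissible. Put $\theta=1$ if $G$ is a conformal shell and $\theta=\tau^2$ otherwise. Let $(t,\Gamma_*)$ be $(\tau,\Gamma_1)$ or $(-\tau,\Gamma_0)$, with $\tau$ large. For each $F\in L^2(G)$ there are $q\in H^1(G)$ and $g\in L^2(\partial G)$ such that*

$$
a_t^G(w,q)=(F,w)_G+(g,w)_{\partial G}\quad\text{for all }w\in H^1(G),\tag{16}
$$

$$
\begin{aligned}
&\|\nabla q\|_G+\tau\|q\|_G+\tau\|q\|_{\partial G}+\|g\|_{\partial G}+\tau\|g\|_{\Gamma_*}\\
&\qquad+\tau^{1/2}\big(\|q\|_{H^{1/2}(\partial G)}+\|g\|_{H^{-1/2}(\partial G)}\big)\lesssim\theta\|F\|_G.
\end{aligned}\tag{17}
$$

Define an exponent $\nu$ by the table

$$
\begin{array}{l|cc}
&\text{Example 1}&\text{Example 2}\\\hline
\text{conformal shells}&4&1\\
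\text{other planar geometries}&12&5
\end{array}\tag{18}
$$

We do not claim that these exponents are optimal.

**Theorem 4.1.** *If the geometry is admissible and $\alpha$ is small, then $\|\mathcal K^{-1}\|\lesssim\tau^\nu$.*

*Proof.* Let $z\in Z$ and $R=\|\mathcal Kz\|$. There are $f_1,f_2,f_3$ of norm at most $R$ such that, for all $\phi$,

$$
v+B^*p=f_1,\tag{19}
$$

$$
\tau(u,\phi)_{\Gamma_0}+a_{-\tau}(p,\phi)=f_2(\phi),\tag{20}
$$

$$
\langle Bv,\phi\rangle+a_\tau(u,\phi)=f_3(\phi).\tag{21}
$$

Testing with $(v,u,-p)$ gives

$$
E^2:=\|v\|_{H_1}^2+\tau\|u\|_{\Gamma_0}^2\le R\|z\|.\tag{22}
$$

By (19), $\|B^*p\|_{H_1}\le R+E$. Take $\phi=p$ in (20) and $\phi=u$ in (21). Then (14) and (15) give

$$
\|z\|\lesssim R+E+\tau(\|u\|_G+\|p\|_G).\tag{23}
$$

We first bound $u$ in $H$ and $p$ on $\Gamma_0$ by unweighted energy estimates. By (7) and the trace theorem on parallel surfaces,

$$
\|e^{\tau(\omega-1)}\Phi\|_\tau+\|e^{-\tau\omega}\Phi\|_\tau\lesssim\tau^{1/2}\|\Phi\|_{H^1(\Omega)}.
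$$

The functions $U=e^{\tau(\omega-1)}u$ and $P=e^{-\tau\omega}p$ satisfy

$$
a(U,U)=f_3(e^{\tau(\omega-1)}U)-\langle Bv,U\rangle,\qquad a(P,P)=f_2(e^{-\tau\omega}P)-\tau(u,P)_{\Gamma_0}.
$$

Also $\|U\|_{\Gamma_0}\le E$ and, by B1, $\|P\|_H\lesssim R+E$. Since $U=u$ in $H$ and $P=p$ on $\Gamma_0$, (4) yields

$$
\|u\|_{H^1(H)}\lesssim\tau^{1/2}R+E,\qquad\|p\|_{\Gamma_0}\lesssim\tau^{1/2}(R+E).\tag{24}
$$

Next apply Lemma 4.2 with $t=\tau$ and $F=u$. Extend $q$ to $H$ so that $\|q\|_{H^1(H)}\lesssim\|q\|_{H^{1/2}(\Gamma_1)}$. By (16) and (21),

$$
\|u\|_G^2=f_3(q)-\langle Bv,q\rangle-a^H(u,q)-(g,u)_{\Gamma_0}-(g,u)_{\Gamma_1}.
$$

By (17), the five terms are bounded by $C\theta\|u\|_G$ times

$$
R,\quad\tau^{-1/2}E,\quad\tau^{-1/2}\|u\|_{H^1(H)},\quad\tau^{-1/2}E,\quad\tau^{-1}\|u\|_{H^1(H)},
$$

respectively. In the same way, $t=-\tau$ and $F=p$ give

$$
\|p\|_G^2=f_2(q)-\tau(u,q)_{\Gamma_0}-a^H(p,q)-(g,p)_{\Gamma_1}-(g,p)_{\Gamma_0}.
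$$

These terms are bounded by $C\theta\|p\|_G$ times

$$
R,\quad\tau^{-1/2}E,\quad\tau^{-1/2}\|p\|_{H^1(H)},\quad\tau^{-1/2}\|p\|_{H^1(H)},\quad\tau^{-1}\|p\|_{\Gamma_0}.
$$

Combining these bounds with (23) and (24), we obtain

$$
\|z\|\lesssim\theta\big(\tau R+\tau^{1/2}E+\tau^{1/2}\|p\|_{H^1(H)}\big).\tag{25}
$$

In Example 2, $\|p\|_{H^1(H)}\lesssim R+E$. Then (22), (25) and Young's inequality give $\|z\|\lesssim\theta^2\tau R$.

In Example 1, write $p=p_0+p_1$, where

$$
a_{-\tau}(p_0,\phi)+C_0\tau^2(p_0,\phi)_G=a_{-\tau}(p,\phi)\quad\text{for all }\phi.
$$

By (15) and (20), $\|p_0\|_\tau\lesssim R+E\lesssim\|z\|$. Since $a_{-\tau}(p_1,\phi)=C_0\tau^2(p_0,\phi)_G$, Lemma 4.1 gives $|p_1|_2\lesssim\tau\|z\|$. Moreover, $\|p_1\|_H\lesssim R+E$. Interpolation between $L^2(H)$ and $H^2(H)$ gives

$$
\|p\|^2_{H^1(H)}\lesssim\tau(R+E)\|z\|.
$$

Now (25) implies $\|z\|\lesssim\theta^2\tau^2(R+E)$, and (22) implies $\|z\|\lesssim\theta^4\tau^4R$. □

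**4.3. An auxiliary operator.** Define

$$
\mathcal R(z,z')=C_0\tau^2\big[(u,p')_G+(u',p)_G\big],\qquad\widehat{\mathcal K}=\mathcal K+\mathcal R.
$$

Let $\Pi_h$ be the orthogonal projection onto $Z_h$, and let $\mathcal K_h$ and $\widehat{\mathcal K}_h$ be the compressions of $\mathcal K$ and $\widehat{\mathcal K}$ to $Z_h$. We use the duality argument of Schatz [23]. Lü and Wang [16] use a similar shift and weighted interpolation to discretize Carleman estimates.

For $|t|\le\tau$, put $J_tw=e^{-t\omega}I_h(e^{t\omega}w)$. If $\tau h\le1$, then $e^{t\omega}$ varies by a bounded factor on each element. The usual local interpolation estimates therefore give

$$
\|w-J_tw\|_\tau\lesssim h\big(|w|_2+\tau\|w\|_\tau\big).\tag{26}
$$

Functions $\phi\in V_h$ satisfy $|\nabla^2\phi|\lesssim|\nabla\phi|$ on each element. Hence, for $|t'|\le\tau$, every $w\in e^{t'\omega}V_h$ satisfies $|w|_2\lesssim\tau\|w\|_\tau$, and so

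$$
\|w-J_tw\|_\tau\lesssim\tau h\|w\|_\tau.\tag{27}
$$

**Lemma 4.3.** *In any geometry, if $\tau h$ is sufficiently small, then $\mathcal B_\alpha^{-1}\approx\mathcal P_h$ and $\|\widehat{\mathcal K}^{-1}\|+\|\widehat{\mathcal K}_h^{-1}\|\lesssim1$.*

*Proof.* The quadratic form of $DQ_2D$ is $\|I_h(m^{1/2}u)\|_\tau^2$, and similarly for the third block. The first claim is thus (27) with $t=0$.

Let $z\in Z_h$ and $R=\|\widehat{\mathcal K}_hz\|$. Inequality (22) still holds. Test the state equation with $J_{-\tau}u$ and the adjoint equation with $J_\tau p$. By (15) and (27), $\|u\|_\tau+\|p\|_\tau\lesssim R+E$. Hence $\|z\|\lesssim R$. On $Z$ one tests with $u$ and $p$ themselves. □

**Lemma 4.4.** *Let the geometry be admissible and $\alpha$ small. There is a constant $c_1>0$ such that*

$$
\|\mathcal K^{-1}-\mathcal K_h^{-1}\Pi_h\|\lesssim1\qquad\text{for }h\le c_1\tau^{-\nu-1}.
$$

*Proof.* Let $y\in Z$ and $z=\mathcal K^{-1}\mathcal Ry$. Then (19)–(21) hold with $f_1=0$ and with $f_2,f_3\in L^2(G)$ of size $O(\tau\|y\|)$. Lemma 4.1 gives $|p|_2\lesssim\tau(\|y\|+\|z\|)$. Since $v=-B^*p$, B2 and Lemma 4.1 give the same bound for $|u|_2$. By (26), B2 and Theorem 4.1,

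$$
\eta:=\|(I-\Pi_h)\mathcal K^{-1}\mathcal R\|\lesssim h\tau^{\nu+1}.
$$

Now let $f\in Z$, $z=\mathcal K^{-1}f$ and $e=z-\mathcal K_h^{-1}\Pi_hf$. Then $\Pi_h\mathcal Ke=0$, so

$$
(\mathcal Re,y)_Z=(\mathcal Ke,(I-\Pi_h)\mathcal K^{-1}\mathcal Ry)_Z\lesssim\eta\|e\|\,\|y\|.
$$

By Lemma 4.3,

$$
\|\Pi_he\|\lesssim\|\Pi_h\widehat{\mathcal K}\Pi_he\|=\|\Pi_h\mathcal Re-\Pi_h\widehat{\mathcal K}(I-\Pi_h)z\|\lesssim\eta\|e\|+\|(I-\Pi_h)z\|.
$$

For small $c_1$ it follows that $\|e\|\lesssim\|(I-\Pi_h)z\|$. Finally, $z=\widehat{\mathcal K}^{-1}f+\mathcal K^{-1}\mathcal R\widehat{\mathcal K}^{-1}f$, whence $\|(I-\Pi_h)z\|\lesssim(1+\eta)\|f\|$. □

**4.4. Convergence properties.**

**Theorem 4.2.** *Assume A1–A4, and let the geometry be admissible. Let $\alpha$ be small and $h\le h_0\le c_1\tau^{-\nu-1}$, with $\nu$ given by (18). Then*

a) $\kappa(\mathcal B_\alpha\mathcal A^c_{\alpha,h})\lesssim|\ln\alpha|^\nu$,

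b) $\kappa(\mathcal B^{\rm II}_\alpha\mathcal A^c_{\alpha,h})\lesssim1$, *provided that* $\|c-c'\|_{L^\infty}\le\tau^{-\nu}$.

*Proof.* The number $\kappa(\mathcal B\mathcal A)$ equals $\|\mathcal A\|\,\|\mathcal A^{-1}\|$, computed with the norm induced by $\mathcal B^{-1}$ and its dual. Spectrally equivalent preconditioners thus give comparable condition numbers. Theorem 4.1 and Lemma 4.4 give $\|\mathcal K_h^{-1}\|\lesssim\tau^\nu$, so a) follows from Lemma 4.3.

For b), mark the operators belonging to $c'$ with a prime. We have $\|\mathcal K_h-\mathcal K_h'\|\lesssim\tau^{-\nu}$, and both inverses have norm $O(\tau^\nu)$. The resolvent identity gives

$$
\|\mathcal K_h^{-1}f\|\approx\|(\mathcal K_h')^{-1}f\|\qquad\text{for }f\in Z_h.
$$

Lemma 4.4, applied on both meshes, shows that $(\mathcal K_h')^{-1}-(\mathcal K_{h_0}')^{-1}\Pi_{h_0}$ is uniformly bounded on $Z_h$. Also $\|f\|\lesssim\|\mathcal K_h^{-1}f\|$. Therefore

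$$
\|\mathcal K_h^{-1}f\|\approx\|f\|+\|(\mathcal K_{h_0}')^{-1}\Pi_{h_0}f\|\approx\|Sf\|,\qquad S=I+|\mathcal K_{h_0}'|^{-1}\Pi_{h_0}.
$$

Thus $\mathcal K_h^{-2}\approx S^2$ as quadratic forms. The square root is operator monotone, so $|\mathcal K_h|^{-1}\approx S$. The eigenvalues of $|\mathcal K_h|^{-1}\mathcal K_h$ are $\pm1$, and hence $\kappa(S\mathcal K_h)\lesssim1$. The matrix of $S\mathcal K_h$ is

$$
\Big(\mathcal P_h^{-1}+\sum_j|\lambda_j|^{-1}x_jx_j^T\Big)\mathcal A^c_{\alpha,h},
$$

and $\mathcal P_h^{-1}\approx\mathcal B_\alpha$. □

With (12), the minimal residual method therefore reduces the preconditioned residual norm by a factor $\epsilon$ in $O(\ln(1/\epsilon))$ iterations. As in [21], this norm depends on $\alpha$.

The coarse problem can be chosen with $N_0\lesssim|\ln\alpha|^{d(\nu+1)}$ unknowns. Let $N$ be the number of fine unknowns. Given the matrices and the nodal values of $\omega$, and counting the dense eigenproblem at its usual cubic cost, the work is

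$$
O\big(N_0^3+(N+N_0^2)\ln(1/\epsilon)\big).
$$

This is $O(N\ln(1/\epsilon))$ even when $\alpha$ is exponentially small in a fixed, sufficiently small power of $N$.

## 5. THEORETICAL CONSIDERATIONS: THE LOWER BOUND

In Sections 5.1 and 5.2 we take $d=3$ and $\sigma=1$. Forms and matrices written without $c$ refer to $c=0$.

**5.1. From preconditioners to weights.** The first lemma shows that a reciprocal scaling of state and multiplier is forced. Its proof is a change of density argument in the spirit of Maurey [19].

**Lemma 5.1.** *Suppose that $\kappa_*(\alpha,h,\delta)<K$, and put $\Lambda=7K^2/\delta$. There is a measurable $w$ on $G$, bounded above and away from zero, with the following property. For all $f,g\in L^2(G)$, the discrete solution $(v,u,p)$ with right-hand side $(0,f,g)$ satisfies*

$$
\int_Gwu^2+w^{-1}p^2\le\Lambda^2\int_Gw^{-1}f^2+wg^2.\tag{28}
$$

*Proof.* Choose $\mathcal B$ with $\kappa(\mathcal B\mathcal A^c)\le K$ for all $0\le c\le\delta$. Scale it so that the smallest modulus of an eigenvalue of $\mathcal B\mathcal A^0$ is $1$. With $|z|^2=z^T\mathcal B^{-1}z$ and the dual norm $|\cdot|_*$,

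$$
|z|\le|\mathcal A^0z|_*\le K|z|.
$$

The matrices $\mathcal A^c$ and $\mathcal A^0$ agree on vectors $(v,0,0)$. Hence $\mathcal B\mathcal A^c$ has an eigenvalue of modulus at most $K$, and all its eigenvalues have modulus at most $K^2$. Consequently,

$$
2\Big|\int c\,up\Big|=|z^T(\mathcal A^c-\mathcal A^0)z|\le2K^2|z|^2.
$$

Let $c$ be $\delta$ times the indicator function of the part of $G$ where $up>0$, and then of the part where $up<0$. This gives

$$
\int_G|up|\le2K^2\delta^{-1}|z|^2\quad\text{for every discrete }z.\tag{29}
$$

Let $\mathcal X$ be the compact convex set of positive semi-definite matrices $X$ with $\operatorname{tr}(\mathcal B^{-1}X)=1$. Let $z$ be a centered Gaussian vector with covariance $X$, and let $a_X(x)$ and $b_X(x)$ be the variances of $u(x)$ and $p(x)$. Two jointly Gaussian standard variables with correlation $r$ have absolute product moment

$$
\frac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big)\ge\frac2\pi.
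$$

Taking expectations in (29), we thus find

$$
\inf_{\vartheta\in L^\infty(G)}\int_Ge^{\vartheta}a_X+e^{-\vartheta}b_X=2\int_G\sqrt{a_Xb_X}\le2\pi K^2/\delta<\Lambda.
$$

The first integral is convex and continuous in $\vartheta$, and linear in $X$. By the minimax theorem [25], a single $\vartheta$ makes it at most $\Lambda$ for all $X\in\mathcal X$. Put $w=e^\vartheta$. Matrices $X$ of rank one give

$$
\int_Gwu^2+w^{-1}p^2\le\Lambda|z|^2.
$$

By duality, $|(0,f,g)|_*^2\le\Lambda\int_Gw^{-1}f^2+wg^2$. Together with $|z|\le|\mathcal A^0z|_*$, this proves (28). □

We now let $h\to0$. "Piecewise smooth" means continuous on $\overline\Omega$ and smooth on each of $\overline G$ and $\overline H$.

**Lemma 5.2.** *Suppose that $\liminf_{h\to0}\kappa_*(\alpha,h,\delta)<K$, and put $\Lambda=7K^2/\delta$. There are finite positive measures $\mu^+,\mu^-$ on $\overline G$ such that:*

a) $\mu^+(U)\mu^-(U)\ge|U|^2$ *for closed balls* $U\subset G$.

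b) $\int|\phi|^2d\mu^\pm\le\Lambda^2\int|\Delta\phi|^2d\mu^\pm$ *for* $\phi\in C_c^\infty(G)$.

c) *If $v$ is smooth, $u$ is piecewise smooth and $a(u,\cdot)+\langle Bv,\cdot\rangle=0$, then*

$$
\int|u|^2d\mu^+\le\Lambda\big(\|u\|_{\Gamma_0}^2+\alpha\|v\|_{H_1}^2\big).
$$

d) *If $p$ is piecewise smooth and $a(p,\cdot)=(y,\cdot)_{\Gamma_0}$, then*

$$
\int|p|^2d\mu^-\le\Lambda\big(\|y\|_{\Gamma_0}^2+\alpha^{-1}\|B^*p\|_{H_1}^2\big).
$$

*Proof.* Take a sequence $h\to0$ along which Lemma 5.1 applies, with weights $w=w_h$. Let $(v_1,u_1,p_1)$ be the discrete solution with data $(0,f,g)$. Testing with $(v_1,u_1,-p_1)$ and using (28), we get

$$
E_1^2:=\alpha\|v_1\|_{H_1}^2+\|u_1\|_{\Gamma_0}^2=\int_Gfu_1-gp_1\le\Lambda\int_Gw^{-1}f^2+wg^2.
$$

Suppose that $(v_h,u_h)$ satisfies the discrete state equation. Take $f=wu_h$ and $g=0$, and test with $(v_h,u_h,0)$. Then

$$
\int_Gwu_h^2=\alpha(v_1,v_h)_{H_1}+(u_1,u_h)_{\Gamma_0}\le E_1\big(\alpha\|v_h\|_{H_1}^2+\|u_h\|_{\Gamma_0}^2\big)^{1/2}.
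$$

With the bound on $E_1$, this is the discrete version of c) for the measure $w\,dx$.

Suppose that $a(p_h,\cdot)=(y,\cdot)_{\Gamma_0}$ on $V_h$. Take $f=0$ and $g=w^{-1}p_h$, and test with $(0,0,p_h)$. Then

$$
\int_Gw^{-1}p_h^2=\langle Bv_1,p_h\rangle+(y,u_1)_{\Gamma_0}\le E_1\big(\alpha^{-1}\|B^*p_h\|_{H_1}^2+\|y\|_{\Gamma_0}^2\big)^{1/2}.
$$

This gives the discrete version of d) for $w^{-1}dx$.

The choices $(v_h,u_h)=(0,1)$ and $(p_h,y)=(1,0)$ show that $\int w\lesssim\Lambda$ and $\int w^{-1}\lesssim\Lambda/\alpha$. Along a subsequence, $w_h^{\pm1}dx$ therefore converge weakly to measures $\mu^\pm$. Property a) follows from the Cauchy–Schwarz inequality and the upper semicontinuity of the mass of closed sets.

For fixed $\alpha$, (6) shows that Galerkin approximations of piecewise smooth triples have error $O(h)$. Their $V_h$ components converge uniformly, by the inverse inequality $\|\phi_h\|_{L^\infty}\lesssim h^{-1/2}\|\phi_h\|_{H^1}$. The triples $(0,\phi,0)$ and $(0,0,\phi)$ have data $(0,0,-\Delta\phi)$ and $(0,-\Delta\phi,0)$, so (28) gives b) in the limit. For c), use the Galerkin approximation of $(v,u,0)$. For d), use the Ritz projection of $p$ with the same mean. □

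The inequalities extend to complex functions by separating real and imaginary parts.

**5.2. The limiting exponents.** In this subsection we assume that there are numbers $\alpha_j\to0$ and $\Lambda_j$, and measures $\mu_j^\pm$, which satisfy a)–d) and

$$
\ln\Lambda_j=o(L_j),\qquad L_j=\ln(1/\alpha_j).\tag{30}
$$

Following the method of half-relaxed limits [3], define for $x\in G$

$$
\varphi^\pm(x)=\lim_{r\to0}\ \limsup_{j\to\infty}\ L_j^{-1}\ln\mu_j^\pm\big(\overline B(x,r)\big).
$$

These functions are upper semicontinuous. Property a), together with c) and d) applied to constants, gives

$$
\varphi^+\le0,\qquad\varphi^-\le1,\qquad\varphi^++\varphi^-\ge0.\tag{31}
$$

In particular, both functions are bounded.

The next lemma is a version of Hörmander's necessary condition for Carleman estimates [11, Chapter VIII]. Our weights are only measures and the loss may be subexponential, so we test with exactly harmonic functions.

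**Lemma 5.3.** *Let $\varphi$ be $\varphi^+$ or $\varphi^-$. Suppose that $\psi$ is $C^2$, that $\varphi-\psi$ has a local maximum at $x_0\in G$, and that $\nabla\psi(x_0)\ne0$. Put $\mathbf n=\nabla\psi(x_0)/|\nabla\psi(x_0)|$. Then, at $x_0$,*

$$
\psi''(\mathbf n,\mathbf n)+\psi''(\mathbf e,\mathbf e)\ge0\quad\text{for all unit vectors }\mathbf e\perp\mathbf n.
$$

*Proof.* Suppose not. Choose coordinates with $x_0=0$ and $\nabla\psi(0)=-\lambda\mathbf e_1$, $\lambda>0$, and diagonalize the Hessian on $\mathbf e_1^\perp$. We may then assume that $\psi_{23}(0)=0$ and $\psi_{11}(0)+\psi_{22}(0)=-4\varepsilon<0$. It follows that

$$
\psi(0)-\psi(x)-\varepsilon|x|^2=\lambda\big(x_1+Q(x)\big)+o(|x|^2),
$$

where $Q$ is a linear combination of $x_1^2-x_2^2$, $x_1x_2$, $x_1x_3$ and $x_3^2$.

For $b=(b_1,0,b_3)\in\mathbb R^3$ and $\beta\in\mathbb C$, put

$$
\rho=1-2b\cdot x+|b|^2|x|^2,\quad y=\frac{x-|x|^2b}{\rho},\quad\Phi=\lambda\big[(y_1+iy_2)+\beta(y_1+iy_2)^2\big].
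$$

Expanding at $0$,

$$
\operatorname{Re}\Phi=\lambda\Big[x_1+b_1(x_1^2-x_2^2-x_3^2)+2b_3x_1x_3+\operatorname{Re}\big(\beta(x_1+ix_2)^2\big)\Big]+O(|x|^3).
$$

We can choose $b$ and $\beta$ so that the quadratic part equals $\lambda Q$. Then, for some $r>0$,

$$
\varphi+\operatorname{Re}\Phi\le\varphi(0)-\tfrac12\varepsilon|x|^2\quad\text{on }\overline B(0,2r).
$$

A holomorphic function of $y_1+iy_2$ is harmonic in $y$. The map $x\mapsto y$ is an inversion, followed by a translation and another inversion. By Kelvin's theorem, $W_j=\rho^{-1/2}e^{L_j\Phi/2}$ is therefore harmonic near $0$.

Apply b) to $\chi W_j$, where $\chi\in C_c^\infty(B(0,2r))$ equals $1$ on $B(0,r)$. We obtain

$$
\int_{|x|<r}e^{L_j\operatorname{Re}\Phi}d\mu_j^\pm\le C\Lambda_j^2L_j^2\int_{r\le|x|\le2r}e^{L_j\operatorname{Re}\Phi}d\mu_j^\pm.
$$

Apply $\limsup L_j^{-1}\ln(\cdot)$ to both sides. The left side gives at least $\varphi(0)$. For the right side, cover the annulus by finitely many small balls and use (30). This gives at most the maximum of $\varphi+\operatorname{Re}\Phi$ on the annulus, which is at most $\varphi(0)-\varepsilon r^2/2$. This is a contradiction. □

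**Lemma 5.4.** *We have $\limsup_{x\to x_0}\varphi^+(x)\le-1$ for $x_0\in\Gamma_1$, and $\limsup_{x\to x_0}\varphi^-(x)\le0$ for $x_0\in\Gamma_0$.*

*Proof.* Choose a ball $B(x_*,r)$ whose boundary contains $x_0$. Take it inside $H$ in the first case and outside $\Omega$ in the second. Let $\mathbf e=(x_0-x_*)/r$, let $\mathbf e'\perp\mathbf e$ be a unit vector, and put

$$
\zeta(x)=\frac{r\,(x-x_*)\cdot(\mathbf e+i\mathbf e')}{|x-x_*|^2},\qquad W=\frac{\zeta^n}{|x-x_*|}.
$$

The function $W$ is the Kelvin transform of a harmonic polynomial. We have $\zeta(x_0)=1$, and $|\zeta|\le1$ outside the ball. For some $\varrho\in(0,1)$, $|\zeta|\le\varrho$ near $\Gamma_0$ in the first case and near $\overline H$ in the second.

Take $n=\lceil L_j/(2\ln(1/\varrho))\rceil$. Derivatives of $W$ up to any fixed order are then $O(L_j^C)$ on $\overline G$, and $O(L_j^C\alpha_j^{1/2})$ on the set just named.

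*First case.* Let $W'$ be harmonic in $G$, vanish on $\Gamma_1$, and have the same normal derivative as $W$ on $\Gamma_0$. By elliptic regularity, $\|W'\|_{C^3(\overline G)}=O(L_j^C\alpha_j^{1/2})$. Put $u=W-W'$ in $G$. Continue $u$ by a smooth function on $\overline H$ with matching trace and conormal derivative, and with $H^2(H)$ norm $O(L_j^C)$.

Then $a(u,\cdot)=(f,\cdot)_H$ with $f$ smooth, $\int_Hf=0$ and $\|f\|_H=O(L_j^C)$. By B3 and c),

$$
\int|W-W'|^2d\mu_j^+=O(\Lambda_jL_j^C\alpha_j).
$$

*Second case.* Now $W$ is harmonic in $\Omega$. Define $W'\in H_0^1(\Omega)$ by

$$
a(W',\phi)=a(W,\phi)=\int_H\big((\mathbf M-I)\nabla W\big)\cdot\nabla\phi\quad\text{for }\phi\in H_0^1(\Omega).
$$

By transmission regularity, $W'$ is piecewise smooth, with piecewise $C^1$ norm $O(L_j^C\alpha_j^{1/2})$. The function $p=W-W'$ satisfies $a(p,\cdot)=(y,\cdot)_{\Gamma_0}$ with $y=O(L_j^C)$. Also $\|p\|_{H^1(H)}=O(L_j^C\alpha_j^{1/2})$. By B1 and d),

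$$
\int|W-W'|^2d\mu_j^-=O(\Lambda_jL_j^C).
$$

Finally, fix $0<\varepsilon<1/2$. On the neighbourhood $\{|\zeta|>\varrho^\varepsilon\}$ of $x_0$ in $\overline G$, we have $|W-W'|^2\gtrsim\alpha_j^\varepsilon$ for large $j$. There, $\varphi^+\le-1+\varepsilon$ in the first case and $\varphi^-\le\varepsilon$ in the second. □

**5.3. The dichotomy.** Let $\Delta_3\psi=\nabla\cdot(|\nabla\psi|\nabla\psi)$. We use the following known results.

- *Comparison* [12]. In a bounded domain, let $f_1$ be a bounded upper semicontinuous viscosity subsolution of $\Delta_3f=0$, and $f_2$ a bounded lower semicontinuous viscosity supersolution. If $\limsup f_1\le\liminf f_2$ at every boundary point, then $f_1\le f_2$.
- *Regularity* [12, 15]. Continuous viscosity solutions are weak solutions and belong to $C^{1,\beta}_{\rm loc}$ for some $\beta>0$. By Schauder theory they are smooth where the gradient does not vanish.

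**Theorem 5.1.** *Assume A1–A4 and $\sigma=1$.*

a) *Let $d=2$, or let $d=3$ and let $\Omega$ and $H$ be balls. There is a constant $C$ such that, for every $\gamma>0$ and all sufficiently small $\alpha$,*

$$
\kappa_*(\alpha,h,\alpha^\gamma)\le C\qquad\text{whenever }h\le c_1\tau^{-\nu-1}.
$$

b) *Let $d=3$, and suppose that $\Omega$ or $H$ is not a ball. There is a $\gamma>0$ such that, for all sufficiently small $\alpha$,*

$$
\liminf_{h\to0}\kappa_*(\alpha,h,\alpha^\gamma)\ge\alpha^{-\gamma}.
$$

*Proof.* Part a) is Theorem 4.2 b) with $c'=0$, because $\alpha^\gamma\le\tau^{-\nu}$ for small $\alpha$.

Suppose that the conclusion of b) fails. For each $j$ there is then an $\alpha_j\le e^{-j}$ with

$$
\liminf_{h\to0}\kappa_*(\alpha_j,h,\alpha_j^{1/j})<\alpha_j^{-1/j}.
$$

Lemma 5.2 provides measures with $\Lambda_j=7\alpha_j^{-3/j}$, so (30) holds. We show that $\Omega$ and $H$ are balls.

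In an orthonormal frame $\mathbf n,\mathbf e_2,\mathbf e_3$ with $\mathbf n$ parallel to $\nabla\psi$,

$$
\Delta_3\psi=|\nabla\psi|\sum_{i=2,3}\big(\psi''(\mathbf n,\mathbf n)+\psi''(\mathbf e_i,\mathbf e_i)\big).
$$

At critical points, $\Delta_3\psi=0$. By Lemma 5.3, $\varphi^-$ is therefore a viscosity subsolution and $-\varphi^+$ is a viscosity supersolution. By (31) and Lemma 5.4,

$$
\limsup\varphi^-\le i\le\liminf(-\varphi^+)\qquad\text{at every point of }\Gamma_i,\quad i=0,1.
$$

The comparison principle gives $\varphi^-\le-\varphi^+$, and (31) gives the reverse inequality. Thus $\varphi:=\varphi^-=-\varphi^+$ is a continuous solution of $\Delta_3\varphi=0$, with boundary values $0$ on $\Gamma_0$ and $1$ on $\Gamma_1$.

Let $U$ be a component of the nonempty open set $\{\nabla\varphi\ne0\}$. The function $\varphi$ is smooth in $U$. We may therefore use $\varphi$ as a test function for $\varphi^-$, and $-\varphi$ as a test function for $\varphi^+$, in Lemma 5.3. This gives

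$$
\varphi''(\mathbf n,\mathbf n)+\varphi''(\mathbf e,\mathbf e)=0\quad\text{for all unit vectors }\mathbf e\perp\mathbf n.\tag{32}
$$

This is the defining condition for a limiting Carleman weight. As in [7, Lemma 2.9], it implies that $X=\nabla\varphi/|\nabla\varphi|^2$ satisfies

$$
\partial_iX_k+\partial_kX_i=-2|\nabla\varphi|^{-2}\varphi''(\mathbf n,\mathbf n)\,\delta_{ik}.
$$

So $X$ is a conformal Killing field. By Liouville's theorem, such a field on a connected open subset of $\mathbb R^3$ is a polynomial of degree at most two. Hence $|\nabla\varphi|=1/|X|$ is bounded away from zero on $U$. Since $\varphi$ is $C^1$, the set $U$ is closed in $G$, and thus $U=G$.

It follows that $0<\varphi<1$ in $G$, and that $\varphi:G\to(0,1)$ is a proper submersion. Therefore $G$ is diffeomorphic to the product of $(0,1)$ and a level surface. The level surfaces are thus compact and connected. By (32) they are totally umbilical, so they are spheres.

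As the level tends to $0$ or $1$, these spheres converge in the Hausdorff metric to $\Gamma_0$ or $\Gamma_1$. Both boundaries are therefore spheres, contrary to the assumption. □

**A remark.** Nonsymmetric preconditioners do not escape part b). Suppose that $S_1$ and $S_2$ are invertible, and that $S_1\mathcal A^cS_2$ has Euclidean condition number at most $K$ for all $0\le c\le\delta$. This bounds the condition number of $\mathcal A^c:Y_1\to Y_2$ for two fixed Hilbert norms. By symmetry, the same bounds hold for $\mathcal A^c:Y_2'\to Y_1'$. By interpolation they hold from $[Y_1,Y_2']_{1/2}$ to its dual. Hence $\kappa_*(\alpha,h,\delta)\le K$.

## APPENDIX A

We prove Lemma 4.2. Right inverses of conjugated Laplacians go back to [26]. We use separation of variables on the cylinder, as in [13], and iterated Cauchy transforms in the plane, as in [6]. The additional point is to control the boundary data.

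*Reduction to the Laplacian.* In a conformal shell, write the Euclidean metric as $\rho^2$ times the cylinder metric, and put $b^2=\sigma\rho^{d-2}$. In the other planar geometries, keep the Euclidean metric and put $b^2=\sigma$. The identity

$$
b^2\nabla U\cdot\nabla\Phi=\nabla(bU)\cdot\nabla(b\Phi)-\nabla b\cdot\nabla(bU\Phi)
$$

and Green's formula give

$$
a^G(U,\Phi)=\int\nabla(bU)\cdot\nabla(b\Phi)+V(bU)(b\Phi)+\int_{\partial}\beta\,(bU)(b\Phi),
$$

with $V$ and $\beta$ bounded uniformly in $c$. Multiplication by $b$ commutes with $e^{\pm t\omega}$.

It suffices to construct a linear solution operator for $V=0$, $\beta=0$ that satisfies (17) and $\|q\|_G=o(1)\|F\|_G$ as $\tau\to\infty$. The potential $V$ is then absorbed by a Neumann series. The boundary term adds $\beta q$ to $g$, which is harmless because $\|q\|_{\partial G}\lesssim\theta\tau^{-1}\|F\|_G$.

*The cylinder.* Orient $s$ so that $\Gamma_*$ corresponds to $s=\ell$. Then $t\omega=ks+\text{const}$, where $k=\tau/\ell$. Expand in eigenfunctions of the Laplacian on $S^{d-1}$, with eigenvalues $-\lambda^2$, $\lambda\ge0$. For each coefficient we must solve

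$$
\lambda^2q-(\partial_s-k)^2q=F,
$$

and then $g=\pm(\partial_s-k)q$ at the two ends. Take $q(s)=\int_0^\ell e^{k(s-r)}\mathcal G(s,r)F(r)\,dr$, where

$$
\mathcal G(s,r)=\begin{cases}-\lambda^{-1}\sinh\big(\lambda(r-s)_+\big),&\lambda\le k,\\[2pt](2\lambda)^{-1}\big(e^{-\lambda|s-r|}+e^{-\lambda(2\ell-s-r)}\big),&\lambda>k.\end{cases}
$$

For $\lambda=0$ the first expression means $-(r-s)_+$. In both cases $\partial_s\mathcal G(\ell,r)=0$, so $g=0$ on $\Gamma_*$.

Both kernels satisfy

$$
e^{k(s-r)}\big(\max(k,\lambda)|\mathcal G|+|\partial_s\mathcal G|\big)\le2.
$$

For $\lambda\le k/2$ this uses $\sinh(\lambda x)/\lambda\le xe^{\lambda x}$, and for $\lambda>k$ it uses $2\ell-s-r\ge|s-r|$. Hence

$$
\sup_s\big(\max(k,\lambda)|q|+|(\partial_s-k)q|\big)\lesssim\|F\|_{L^2(0,\ell)}.
$$

If $\lambda\le k/2$, then also $e^{k(s-r)}|\partial_s\mathcal G|\le e^{-k|s-r|/2}$, so that $|g|\lesssim k^{-1/2}\|F\|_{L^2(0,\ell)}$. For every $\lambda$ we therefore have

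$$
(1+\lambda)^{1/2}|q|+(1+\lambda)^{-1/2}|g|\lesssim k^{-1/2}\|F\|_{L^2(0,\ell)}
$$

at both ends. Squaring and summing over the modes gives (17) with $\theta=1$.

*General planar geometries.* Pick a point $z_j$ in each bounded component of $\mathbb C\setminus\overline G$. Since $\omega$ is harmonic,

$$
\omega=\operatorname{Re}\Psi+\sum_jb_j\ln|z-z_j|
$$

with $\Psi$ holomorphic and $b_j$ real. The function

$$
\Theta=e^{t\Psi}\prod_j(z-z_j)^{\lfloor tb_j\rfloor}
$$

is holomorphic and satisfies $|\Theta|\approx e^{t\omega}$.

Let $\mathcal C$ be convolution with $1/(\pi z)$, applied after a fixed Sobolev extension with compact support. It is a right inverse of $\bar\partial$, and maps $H^j(G)$ boundedly into $H^{j+1}(G)$ for $j=0,1$. Let $\overline{\mathcal C}$ be the corresponding right inverse of $\partial$. Put

$$
W=\overline{\mathcal C}\Big[\frac{\overline\Theta}{\Theta}\,\mathcal C\big(\Theta e^{-t\omega}F\big)\Big],\qquad q=-\frac14\operatorname{Re}\Big(\frac{e^{t\omega}}{\overline\Theta}\,W\Big).
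$$

Since $\Delta=4\bar\partial\partial$, we have $-\Delta(e^{-t\omega}q)=e^{-t\omega}F$. Thus (16) holds, with $g$ the outward normal component of $\nabla q-tq\nabla\omega$.

The factors $\overline\Theta/\Theta$ and $e^{t\omega}/\overline\Theta$ are bounded and have gradients of size $O(\tau)$. Hence $\|W\|_{H^1(G)}\lesssim\|F\|_G$ and $\|W\|_{H^2(G)}\lesssim\tau\|F\|_G$. By the trace theorem,

$$
\|q\|_G+\|q\|_{\partial G}\lesssim\|F\|_G,\qquad\|\nabla q\|_G+\|\nabla q\|_{\partial G}+\|g\|_{\partial G}\lesssim\tau\|F\|_G.
$$

This is (17) with $\theta=\tau^2$.

It remains to show that $\|q\|_G=o(1)\|F\|_G$. The gradient of $\arg\Theta$ is $t\nabla^\perp\omega+O(1)$, its second derivatives are $O(\tau)$, and $\nabla\omega\ne0$ almost everywhere. Integration by parts shows that $\overline\Theta/\Theta\to0$ weak-$*$ in $L^\infty(G)$ as $\tau\to\infty$. Both $\mathcal C$ and $\overline{\mathcal C}$ are compact on $L^2(G)$. Hence $\overline{\mathcal C}(\overline\Theta/\Theta)\mathcal C\to0$ in operator norm. □

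## APPENDIX B

Theorem 5.1 b) shows that, in most three-dimensional geometries, a preconditioner that does not depend on $c$ must leave some very small eigenvalues. With (10) there are only a few of them, so the argument of Nielsen and Mardal applies. We do not need their hypothesis that the singular values of the observation operator decay exponentially. For the trace operator on $H^1(\Omega)$, that decay is only algebraic.

**Proposition B.1.** *Assume A1–A4, and let $\alpha$ and $\tau h$ be sufficiently small. There are constants $C_1,C_2>0$ such that all but $O(\tau^d)$ eigenvalues of $\mathcal B_\alpha\mathcal A^c_{\alpha,h}$ satisfy $C_1\le|\lambda|\le C_2$. The minimal residual method reduces the preconditioned residual norm by a factor $\epsilon$ in $O(|\ln\alpha|^{d+1}+\ln(1/\epsilon))$ iterations.*

*Proof.* All eigenvalues satisfy $|\lambda|\le C_2$, by Lemma 4.3 and $\|\mathcal K\|\lesssim1$.

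Require $u$ and $p$ to be orthogonal in $L^2(G)$ to the Neumann eigenfunctions of $G$ with eigenvalues at most $(\tau/\varepsilon)^2$. By Weyl's law, for fixed $\varepsilon$ this defines a subspace of $Z_h$ of codimension $O(\tau^d)$. On this subspace, $\|\mathcal Rz\|\lesssim\varepsilon\|z\|$. For small $\varepsilon$, Lemma 4.3 then gives $\|\mathcal K_hz\|\gtrsim\|z\|$ there. The min-max principle yields the eigenvalue count.

The norm (11) is equivalent to the unweighted norm up to fixed powers of $\alpha$. By (6), all eigenvalues therefore satisfy $|\lambda|\ge\alpha^{C}$ for some $C$.

As in [21, Theorem 4.4], multiply a normalized Chebyshev polynomial in $\lambda^2$ for $[C_1^2,C_2^2]$ by the factors $1-\lambda/\lambda_i$ of the exceptional eigenvalues. The product of these factors is at most $\exp(O(\tau^{d+1}))$ on $[-C_2,C_2]$. A Chebyshev polynomial of degree $O(\tau^{d+1}+\ln(1/\epsilon))$ therefore suffices. □

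## REFERENCES

[1] G. Alessandrini, L. Rondi, E. Rosset, and S. Vessella. The stability for the Cauchy problem for elliptic equations. *Inverse Problems*, 25, 2009.

[2] N. Alger, U. Villa, T. Bui-Thanh, and O. Ghattas. A data scalable augmented Lagrangian KKT preconditioner for large-scale inverse problems. *SIAM Journal on Scientific Computing*, 39, 2017.

[3] G. Barles and B. Perthame. Discontinuous solutions of deterministic optimal stopping time problems. *Mathematical Modelling and Numerical Analysis*, 21, 1987.

[4] A. Beigl, J. Sogn, and W. Zulehner. Robust preconditioners for multiple saddle point problems and applications to optimal control problems. *SIAM Journal on Matrix Analysis and Applications*, 41, 2020.

[5] J. H. Bramble, J. E. Pasciak, and P. S. Vassilevski. Computational scales of Sobolev norms with application to preconditioning. *Mathematics of Computation*, 69, 2000.

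[6] A. L. Bukhgeim. Recovering a potential from Cauchy data in the two-dimensional case. *Journal of Inverse and Ill-Posed Problems*, 16, 2008.

[7] D. Dos Santos Ferreira, C. E. Kenig, M. Salo, and G. Uhlmann. Limiting Carleman weights and anisotropic inverse problems. *Inventiones Mathematicae*, 178, 2009. Numbering as in arXiv:0803.3508.

[8] O. L. Elvetun and B. F. Nielsen. PDE-constrained optimization with local control and boundary observations: Robust preconditioners. *SIAM Journal on Scientific Computing*, 38, 2016.

[9] H. P. Flath, L. C. Wilcox, V. Akçelik, J. Hill, B. van Bloemen Waanders, and O. Ghattas. Fast algorithms for Bayesian uncertainty quantification in large-scale linear inverse problems based on low-rank partial Hessian approximations. *SIAM Journal on Scientific Computing*, 33, 2011.

[10] N. Haaf and R. Herzog. Preconditioned latent variable proximal point method for optimal control problems with control constraints. arXiv:2610.16678, 2026.

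[11] L. Hörmander. *Linear Partial Differential Operators*. Springer-Verlag, 1963.

[12] P. Juutinen, P. Lindqvist, and J. J. Manfredi. On the equivalence of viscosity solutions and weak solutions for a quasi-linear equation. *SIAM Journal on Mathematical Analysis*, 33, 2001.

[13] C. E. Kenig, M. Salo, and G. Uhlmann. Inverse problems for the anisotropic Maxwell equations. *Duke Mathematical Journal*, 157, 2011.

[14] C. E. Kenig, J. Sjöstrand, and G. Uhlmann. The Calderón problem with partial data. *Annals of Mathematics*, 165, 2007.

[15] J. L. Lewis. Regularity of the derivatives of solutions to certain degenerate elliptic equations. *Indiana University Mathematics Journal*, 32, 1983.

[16] Q. Lü and Y. Wang. A transfer principle for elliptic Carleman estimates: Application to discrete Calderón stability. arXiv:2610.39750, 2026.

[17] K.-A. Mardal, B. F. Nielsen, and M. Nordaas. Robust preconditioners for PDE-constrained optimization with limited observations. *BIT Numerical Mathematics*, 57, 2017.

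[18] K.-A. Mardal and R. Winther. Preconditioning discretizations of systems of partial differential equations. *Numerical Linear Algebra with Applications*, 18, 2011.

[19] B. Maurey. *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*. Astérisque 11, 1974.

[20] W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press, 2000.

[21] B. F. Nielsen and K.-A. Mardal. Efficient preconditioners for optimality systems arising in connection with inverse problems. *SIAM Journal on Control and Optimization*, 48, 2010.

[22] B. F. Nielsen and K.-A. Mardal. Analysis of the minimal residual method applied to ill posed optimality systems. *SIAM Journal on Scientific Computing*, 35, 2013.

[23] A. H. Schatz. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. *Mathematics of Computation*, 28, 1974.

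[24] J. Schöberl and W. Zulehner. Symmetric indefinite preconditioners for saddle point problems with applications to PDE-constrained optimization problems. *SIAM Journal on Matrix Analysis and Applications*, 29, 2007.

[25] M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

[26] J. Sylvester and G. Uhlmann. A global uniqueness theorem for an inverse boundary value problem. *Annals of Mathematics*, 125, 1987.

[27] E. Vecharynski and A. V. Knyazev. Absolute value preconditioning for symmetric indefinite linear systems. *SIAM Journal on Scientific Computing*, 35, 2013.
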